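# BETTING ON THE BEST WITHOUT A MODEL: OPTIMAL ADAPTIVE CONTROL OF NONLINEAR SYSTEMS WITH STATIONARY ERGODIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittanti and Campi proved that their "Bet On the Best" (BOB) principle attains the optimal long-term average cost, without probing, for a scalar linear system with white Gaussian noise, quadratic cost and parameters in a known compact set.

We give a form of BOB that needs no model. It is a single deterministic law that observes only the outputs and the costs paid. Almost surely, it attains the least average cost available to any causal controller with full knowledge of the system. This holds for every Lipschitz input–output plant of unknown order that is incrementally exponentially stabilizable and can be stabilized by a piecewise affine feedback. The cost grows like the $r$-th power of the signals and satisfies a continuity condition, but need not be convex. The noise is additive and may be any stationary ergodic process with slightly more than a finite $r$-th moment. Neither stabilizability assumption can be dropped. The result is asymptotic and gives no rate.

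**Key words.** adaptive control; nonlinear systems; ergodic noise; long-term average cost; optimality.

## 1. Introduction: how much must be known to reach the ideal objective

A long-term average cost forgives every mistake made over a finite time. An adaptive controller can therefore hope to pay exactly what an optimal, fully informed controller pays. Bittanti and Campi (2006) call this the *ideal objective*.

Certainty equivalence may miss this objective, because a wrong model can explain the data generated by its own controller. Kumar and Becker (1982) removed the difficulty by biasing the estimator towards models of low optimal cost; see also Campi and Kumar (1998). The BOB principle expresses the idea in general form: among the models not yet falsified, act on the one that promises the least cost. Theorem 1 of Bittanti and Campi (2006) gives two conditions under which this is optimal. Their main result, Theorem 3, verifies the conditions for a controllable scalar LQG problem with a known compact parameter set.

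The linear quadratic theory now extends much further. Guo (1996) treated ARMAX systems by means of a vanishing dither. Liu and Zhao (2026) obtain optimality, with state measurements and martingale difference noise, whenever the Riccati equation has a stabilizing solution. Regret bounds are given by Abbasi-Yadkori and Szepesvári (2011), Simchowitz and Foster (2020) and Lu and Mo (2023), and for partially observed Gaussian systems by Liu (2026). Convex costs are treated by Cassel et al. (2022), and arbitrary bounded disturbances by Simchowitz et al. (2020) and Chen and Hazan (2021). In these last three works the plant is linear and the comparison is with linear controllers.

For nonlinear stochastic plants, Li (2026) and Zhang et al. (2026) study stability and tracking. Minjárez-Sosa (1999) obtains average cost optimality when the unknown element is the density of an observed i.i.d. noise.

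A separate line of work assumes less about the environment. Algoet (1994) makes optimal decisions for an unknown stationary ergodic process, but the decisions do not influence the process. Farias et al. (2010) allow such influence, for finite alphabets and finite memory. Ryabko and Hutter (2008) allow general dependence. They require finite alphabets, a known countable class of environments, and summable bounds on deviation probabilities.

**Objective of this paper**

We show that one BOB law reaches the ideal objective when the nonlinear dynamics, their order, the noise distribution and the cost function are all unknown (Theorem 3). The plant is Lipschitz and satisfies two stabilizability assumptions. The cost is regular and of order $|z|^r$. The noise is additive, stationary and ergodic, with a moment slightly above order $r$. No stabilizing controller, parameter bound or mixing rate is supplied, and no probing signal is added. The comparison is with all causal controllers. To our knowledge, no earlier result achieves this.

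The problem of Bittanti and Campi is a special case, although our law is not their least squares method. The law is far too slow for practical use, and it does not improve the known regret rates. It also does not cover the nonstationary noises and semidefinite weights allowed by some linear quadratic results.

**Structure of the paper**

Section 2 describes the setting. Section 3 introduces the new form of BOB and proves a result that holds for arbitrary plants. Section 4 applies it to nonlinear input–output systems. Two technical proofs are in the appendices.

## 2. The adaptive control setting

The plant has input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$. With $z_t=(y_t,u_t)$, it is described by

$$y_{t+1}=f(x_t,u_t)+v_{t+1},\qquad x_t=(y_t,z_{t-1},\dots,z_{t-d+1}).\tag{1}$$

The noise $(v_t)_{t\in\mathbb Z}$ is stationary. The cost paid at time $t\ge1$ is $c_t=c(z_t)\ge0$, and we write

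$$\bar c_N=\frac1N\sum_{t=1}^Nc_t,\qquad S_t(K)=1+\sum_{j=1}^Kc_{t-j}.$$

The controller chooses $u_t$ from $y_1,\dots,y_t$ and its past inputs and costs. It replaces data with nonpositive index by zero. It does not know $f$, $d$, $c$ or the law of $v$.

Let $\mathcal F_t=\sigma(v_s:s\le t)$. A trajectory is *nonanticipating* if $(x_t,u_t)$ is $\mathcal F_t$-measurable for every $t$. Any control law started from a deterministic $x_1$ generates such a trajectory, even a law designed with full knowledge of the system. Initial conditions and randomizations independent of $v$ reduce to this case by conditioning.

Throughout, $|\cdot|$ is the maximum norm, and $C$ denotes a constant that may change from line to line. A sequence $\chi_t$ of functions of $v$ is *$n$-stationary* if shifting $v$ by $n$ steps shifts $\chi$ by $n$ steps. If it is integrable, its time average $\bar\chi$ exists a.s., and $E\bar\chi=n^{-1}\sum_{j=0}^{n-1}E\chi_j$.

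Fix a convex increasing function $\Psi$ on $[0,\infty)$ with

$$\Psi(0)=0,\qquad\Psi(2a)\le4\Psi(a),\qquad\psi(a):=\Psi(a)/a\to\infty\quad(a\to\infty).$$

Examples are $a\log(1+a)$ and $a\log(1+\log(1+a))$. Call a nonnegative sequence $\xi$ *tame* if $\sum_{t\le N}\Psi(\xi_t)=O(N)$. Tameness is preserved by sums, constant multiples and convolution with a decaying geometric sequence. Since

$$\xi_t\le a+\Psi(\xi_t)/\psi(a)\qquad(a>0),\tag{2}$$

a tame sequence has sum $o(N)$ over any $o(N)$ instants of $[1,N]$.

## 3. The BOB principle with renewable bets

We begin with an example in which knowing the dynamics and the noise covariance is not enough.

EXAMPLE 1. Let $y_{t+1}=bu_t+v_{t+1}$ and $c=y^2+u^2$. Let $v_{t+1}=\sqrt2\,(v_t^2-1)$, with the stationary arcsine distribution on $[-\sqrt2,\sqrt2]$. This noise is ergodic and uncorrelated, with mean zero and variance one. Under a stabilizing linear time invariant controller, $u_t$ is uncorrelated with $v_{t+1}$, so the average cost is at least $1$. An informed controller can instead recover $v_t$, compute $v_{t+1}$, and pay $1/(1+b^2)$. □

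We therefore bet on controllers. A *bet* is a pair $(\pi,J)$, which claims that controller $\pi$ has average cost at most $J$. It is falsified when the costs paid contradict the claim. Two difficulties arise.

- The ergodic theorem has no rate, so a correct bet may be falsified by an atypical stretch of noise. Falsification must be temporary.
- A wrong bet may destabilize the plant. A stabilizing feedback must then take over, and this feedback is itself unknown.

These considerations lead to the following principle.

**BOB with renewable bets**

1. Play the unfalsified bet with the lowest claim.
2. Readmit falsified bets periodically, and do so more rarely for lower claims.
3. Between bets, use a fallback feedback, and replace it when its own claim of stability is falsified. □

### 3.1. Mathematical formalization

Two lists are given. The first contains every pair $(\pi,J)$, where $\pi$ ranges over a countable family of controllers and $J$ over the nonnegative rationals. The second is a list $F_2,F_3,\dots$ of fallback feedbacks, in which each entry occurs infinitely often.

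**Schedule.** Put $N_0=1$ and $M_k=4^k$. Let $D_k$ be the least power of two such that

$$D_k\ge\max(N_{k-1},M_k),\qquad\psi(D_k)\ge M_k^{k+2},$$

and put $N_k=M_k^{k+2}D_k$. *Stage* $k$ is the interval $[N_k,N_{k+1})$. Within this stage we write

$$M=M_k,\qquad D=D_k,\qquad L=MD,\qquad g=M^2D.$$

The stage is divided into *rounds* of length $g$. The last $D$ instants of a round are its *pause*.

Stage $k$ uses the first $k$ bets, ranked by increasing claim, with ties broken by position in the list. The bet of rank $i$ has period $T_i=M^{k-i}g$. An *$i$-block* is an interval $[s,s+T_i)$ in the stage such that $T_i$ divides $s$. All these lengths are powers of two, so the blocks are nested. Bets whose claim exceeds

$$\Lambda_k=1+\max_{1\le N<N_k}\bar c_N$$

are excluded for the whole stage. This does not change the ranks of the others.

**Bets.** At the start of each $i$-block, bet $i$ is declared unfalsified, unless it is excluded. Its *account* is the sum of $c_t-J_i$ over the instants of the current block at which it has been played, where $J_i$ is its claim.

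At the start of each round, the unfalsified bet of least rank is selected, if there is one. At each instant $t$ before the pause, it undergoes two tests:

- (T1) $c_{t-j}\le L$ for $1\le j\le k$;
- (T2) its account is at most $L$ times the number of rounds of its current block in which it has been selected, including the present one.

If it passes, its controller is applied at time $t$, and we say that it is *played*. Otherwise it is falsified for the rest of its block. No other bet is played in that round.

**Fallback.** At all other instants, including those before stage 1, the current fallback $F_K$ is applied. Initially $K=2$. A *spell* is a maximal interval on which the fallback acts with the same index $K$. For $t$ in a spell that begins at $s$, put

$$\rho_t=\big(c_t-K(1-1/K)^{t-s}S_s(K)\big)_+.$$

After time $t$, increase $K$ by one if the sum of $\Psi(\rho_j)$, over all instants $j\le t$ at which index $K$ has acted, exceeds $Kt$.

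To state the result, fix a listed controller $\pi$, a power of two $n$, and a nonnegative integrable $n$-stationary sequence $\chi$. The following conditions refer to a tame sequence $\xi$ and an integer $K_0\ge2$, both of which may be random.

**Condition i).** For all large $k$, whenever a bet is played at an instant $t$ of stage $k$,

$$c_t\le2^k\big(\xi_t+S_t(k)\big).$$

**Condition ii).** For some listed fallback, whenever it is applied throughout $[s,t]$ with $s>K_0$,

$$c_t\le\xi_t+K_0(1-1/K_0)^{t-s}S_s(K_0).$$

**Condition iii).** Whenever $\pi$ is applied throughout $[s,t]$, where $s>K_0$ is a multiple of $n$,

$$c_t\le\xi_t+K_0\big(\xi_s+S_s(K_0)\big),\qquad\sum_{j=s}^tc_j\le\sum_{j=s}^t\chi_j+K_0\big(\xi_s+S_s(K_0)\big).$$

The next lemma replaces a convergence rate. It is proved in Appendix A.

LEMMA 1. *Fix $J>0$ and a deterministic rank $i(k)\le k$ for every large $k$. Call an $i(k)$-block $[s,s+T_{i(k)})$ of stage $k$ atypical if*

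$$R_s:=\sup_{l\ge0}\sum_{t=s}^{s+l-1}(\chi_t-J)>L/2.$$

*Almost surely on $\{\bar\chi<J\}$, the union of the atypical blocks has density zero.*

THEOREM 1. *Almost surely on the event where conditions i)–iii) hold, the BOB procedure satisfies*

$$\limsup_{N\to\infty}\bar c_N\le\bar\chi.$$

*Proof.* Fix a sample path on which Lemma 1 holds for all rational $J$, with $i(k)$ the rank of the first occurrence of $(\pi,J)$. Take a rational $J>\bar\chi$. It suffices to prove $\limsup\bar c_N\le J$. This is immediate if $\Lambda_k<J$ for every $k$. Since $\Lambda_k$ is nondecreasing, we may assume that $(\pi,J)$ is never excluded in late stages.

Constants below may depend on the path, but not on $k$ or $N$. We estimate the contribution of stage $k$ up to time $N$, reading $N$ as $N_{k+1}$ if the stage has ended. Since $N_{k+1}\ge2N_k$, bounds of the form $\varepsilon_kN$ with $\varepsilon_k\to0$ add up to $o(N)$ over the stages.

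*Step 1: the fallback settles.* The feedback in condition ii) occurs with arbitrarily large indices $K$. For such an index, once it is large enough, $\rho_t\le\xi_t$ and $\sum_{j\le t}\Psi(\xi_j)\le Kt$ for all $t$. That index is never abandoned, so $K$ is eventually constant.

Let $K$ be its final value and put $\beta=1-1/K$. Redefine $\rho_t=0$ whenever this final index is not acting. Then $\rho$ is tame, and so is

$$\zeta_t=\rho_t+\sum_{j=0}^{t-1}\beta^j\xi_{t-j}.$$

Suppose that a bet is played at time $\tau$ in a late stage $k$. Test (T1) and condition i) give

$$c_\tau+S_\tau(k)\le Q_\tau:=2^{k+1}(\xi_\tau+1+kL).\tag{3}$$

If a spell begins at $\tau+1$, then throughout that spell

$$c_t\le\rho_t+K\beta^{t-\tau-1}Q_\tau.\tag{4}$$

All but finitely many spells are of this kind. On the remaining ones, the excess of $c_t$ over $\rho_t$ is summable.

Let $t$ be one of the last $k$ instants of a round in stage $k$. Because of the pause, $t-\tau-1\ge D-k$ in (4). Moreover $\beta^{D-k}2^kkL\to0$. Thus, for large $k$,

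$$c_t\le C2^k\zeta_t+1.\tag{5}$$

*Step 2: a claim of at most $J$ is played almost all the time.* Let $i=i(k)$. Call an $i$-block $[s,s+T_i)$ *exceptional* in any of the following cases.

(a) It is the first $i$-block of its stage. Its length is at most $T_1=N_k/M$.

(b) A bet of rank less than $i$ is falsified in it. Bet $j$ is falsified at most once in each $j$-block. Hence such blocks begun by time $N$ have total length at most $\sum_{j<i}(N/T_j)T_i\le kN/M$.

(c) It satisfies $\zeta_t>D$ for some $t\in[s-k,s+T_i)$. There are at most $CN/(D\psi(D))$ such instants before time $2N$, and each affects at most two blocks. The total length is at most $CNT_1/(D\psi(D))\le CN/M$.

(d) It is atypical in the sense of Lemma 1.

The union $\mathcal X$ of the exceptional blocks and of finitely many early stages has density zero.

Consider a block outside $\mathcal X$. If a bet of rank less than $i$ is unfalsified at its start, then by (b) the best such bet is played at every instant outside the pauses. Otherwise no such bet is readmitted inside the block, and $(\pi,J)$ is selected for as long as it remains unfalsified. We check that it passes every test.

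By (5) and (c), the $k$ costs preceding each round of the block are at most $C2^kD$. Rounds start at multiples of $n$ when $k$ is large. Condition iii) therefore bounds every cost paid under $\pi$ by $C2^kD$. This is less than $L=4^kD$ for large $k$, so (T1) is passed.

At time $t$ in the $\nu$-th round of the block, condition iii) and $\chi\ge0$ bound the account by

$$\sum_{j=s}^{t-1}(\chi_j-J)+\nu JD+\nu C2^kD\le L/2+\nu L/2\le\nu L.$$

Here the term $\nu JD$ accounts for the pauses, and we used (d). Thus (T2) is passed as well.

We have shown that a claim of at most $J$ is played at every instant outside $\mathcal X$ and the pauses. In particular, the fallback acts on a set of density zero.

*Step 3: the total cost.* Call $\tau\le N$ a *closing instant* if it is the last instant up to $N$ at which a bet is played in its round. Stage $k$ has at most $N/g$ closing instants. By (2) with $a=D$, their contribution satisfies

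$$\sum_\tau Q_\tau\le2^{k+1}\Big(\frac Ng(D+1+kL)+\frac{CN}{\psi(D)}\Big)\le Ck2^{-k}N.\tag{6}$$

By (4), (6) and the tameness of $\rho$, the cost paid under the fallback is $o(N)$.

For each bet and each of its blocks, apply (T2) at the last instant up to $N$ at which that bet is played in that block. This is a closing instant, so its cost is covered by (3) and (6). The allowances in (T2) add up to at most $LN/g=N/M$ in stage $k$. Hence the total cost of the bets is at most the sum of the claims played, plus $o(N)$.

The claims played are at most $J$ outside $\mathcal X$. On $\mathcal X\cap[1,N]$ they are at most $1+\max_{N'<N}\bar c_{N'}$. Consequently

$$\bar c_N\le J+\varepsilon_N\Big(1+\max_{N'<N}\bar c_{N'}\Big),\qquad\varepsilon_N\to0.$$

Induction from a time after which $\varepsilon_N\le1/2$ shows that $\bar c_N$ is bounded. The same inequality then gives $\limsup\bar c_N\le J$. □

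### 3.2. Discussion

Theorem 1 of Bittanti and Campi requires the true system to remain unfalsified from some time on. Here a correct bet may be falsified infinitely often, and the final fallback need not be stabilizing. The test on the fallback enforces just those consequences of stability that the proof uses. The proof also makes no use of equation (1).

Searching a countable list of feedbacks goes back to Mårtensson (1985), and falsifying controllers directly to Safonov and Tsao (1997). Ryabko and Hutter (2008) also return repeatedly to optimistic hypotheses. The nested periods and Lemma 1 allow this to be done deterministically, with unbounded costs and no convergence rate.

## 4. An application: optimal adaptive control of nonlinear plants

### 4.1. Problem position

We make the following assumptions. None of the objects appearing in them, apart from $\Psi$, is known to the controller.

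**A1.** The function $f$ is globally Lipschitz.

**A2 (incremental stabilizability).** There are a continuous map $\kappa$ and constants $C_0\ge1$ and $\lambda\in(0,1)$ with the following property. Let $(x'_t,u'_t)_{t\ge0}$ be any trajectory of (1), for any noise sequence. From any $x_0$, the trajectory with the same noise and with $u_t=\kappa(x_t,x'_t,u'_t)$ satisfies

$$|x_t-x'_t|+|u_t-u'_t|\le C_0\lambda^t|x_0-x'_0|.\tag{7}$$

**A3 (piecewise affine stabilizability).** Some piecewise affine feedback $u_t=F^\circ(x_t)$ gives $|x_t|\le C_0(\lambda^t|x_0|+1)$ for every $x_0$ when $v=0$. Here *piecewise affine* means that each component is a finite maximum of finite minima of affine functions.

**A4.** The noise is stationary and ergodic, and $E\Psi(|v_0|^r)<\infty$ for some $r\ge1$.

**A5.** With the same $r$, the nonnegative cost satisfies $|z|^r\le C(1+c(z))$. For every $\eta>0$ there is $C_\eta$ such that, for all $z,h$,

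$$c(z+h)\le(1+\eta)c(z)+\eta+C_\eta|h|^r.\tag{8}$$

Assumption A2 is a global form of the tracking properties used by Manchester and Slotine (2017) and Köhler et al. (2019). Inequality (8) implies that $c$ is continuous and that $c(z)\le C(1+|z|^r)$. With $r=2$, for instance, A5 holds for a positive definite quadratic form plus any nonnegative continuous function that is $o(|z|^2)$.

EXAMPLE 2. Let

$$y_{t+1}=\mathsf Ay_t+\mathsf B(u_t+h(y_t))+v_{t+1},$$

where $\mathsf A+\mathsf B\mathsf K$ is stable for some $\mathsf K$. Let $h$ be Lipschitz, with $h(y)=h_0(y)+o(|y|)$ for a piecewise affine $h_0$. Then A1–A3 hold with

$$\kappa=u'+\mathsf K(y-y')+h(y')-h(y),\qquad F^\circ=\mathsf Ky-h_0(y).$$

The open loop may be unstable or chaotic. The scalar case with $h=0$ and Gaussian noise is the problem of Bittanti and Campi. □

EXAMPLE 3. Consider a stabilizable, partially observed linear system

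$$X_{t+1}=\mathsf AX_t+\mathsf Bu_t+w_{t+1},\qquad y_t=\mathsf CX_t+w'_t,$$

where $(w,w')$ satisfies A4. Discard the unobservable part, and choose $\mathsf H$ with $(\mathsf A-\mathsf H\mathsf C)^\ell=0$. Put

$$\hat X_t=\sum_{j=1}^\ell(\mathsf A-\mathsf H\mathsf C)^{j-1}(\mathsf Bu_{t-j}+\mathsf Hy_{t-j}).$$

For $t>\ell$ we have $y_t=\mathsf C\hat X_t+v_t$, where $v$ is a finite moving average of $(w,w')$. Thus (1) holds with $d=\ell+1$ from a fixed time on, which is all that the proofs require. Since $\hat X_{t+1}=\mathsf A\hat X_t+\mathsf Bu_t+\mathsf Hv_t$, any $\mathsf K$ that stabilizes $\mathsf A+\mathsf B\mathsf K$ gives A2 and A3. □

**Adaptive control problem**

Find one law, depending only on $m$, $p$ and $\Psi$, that attains the least average cost of any nonanticipating trajectory whenever A1–A5 hold. □

### 4.2. Solving the problem by the BOB principle

The fallback list consists of all piecewise affine feedbacks with rational coefficients, acting on windows $(y_t,z_{t-1},\dots,z_{t-j})$ of any finite length.

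A controller is specified by a power of two $n$, positive integers $l$ and $B$, polynomial maps $\varphi_0,\dots,\varphi_{n-1}$ with rational coefficients, and a listed fallback $F$. Write $t=s+j$, where $n$ divides $s$ and $0\le j<n$. The controller forms the *record*

$$o_t=(z_{s-l},\dots,z_{t-1},y_t).$$

It applies $\varphi_j(o_t)$ if $|o_t|\le B$, and $F$ otherwise. The family of these controllers is countable. By inserting repetitions of the zero controller, we arrange that the controller of the $k$-th bet satisfies

$$|u_t|\le k\big(1+\max(|y_t|,|z_{t-1}|,\dots,|z_{t-k}|)\big).\tag{9}$$

We first verify conditions i) and ii).

LEMMA 2. *Under A1 and A3–A5, conditions i) and ii) hold a.s. After enlarging $C_0$ and $\lambda<1$, there is a listed fallback $F$ such that, whenever it is applied from time $s$,*

$$|x_t|+|u_t|\le C_0\lambda^{t-s}|x_s|+C_0\sum_{j=s}^t\lambda^{t-j}(1+|v_j|).\tag{10}$$

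*Proof.* Choose $\nu$ with $C_0\lambda^\nu\le1/4$. Approximating the coefficients of $F^\circ$ by rationals gives a listed $F$ with $|F(x)-F^\circ(x)|\le\delta(1+|x|)$, for any prescribed $\delta\in(0,1)$. Compare $\nu$ steps under $F$ with $\nu$ noise-free steps under $F^\circ$. Lipschitz continuity bounds the difference by

$$C\Big(\delta(1+|x_s|)+\sum_{j=1}^\nu|v_{s+j}|\Big),$$

where $C$ does not depend on $\delta$. For small $\delta$ we obtain

$$|x_{s+\nu}|\le\tfrac12|x_s|+C\Big(1+\sum_{j=1}^\nu|v_{s+j}|\Big).$$

Iterating, and using Lipschitz continuity at the intermediate times, proves (10).

By A1 and A5, for $t>d$,

$$|x_t|^r\le C\big(|v_t|^r+S_t(d)\big).\tag{11}$$

Together, (9) and (11) give $c_t\le Ck^r(|v_t|^r+S_t(k))$ for a bet played in a late stage $k$. This proves i). Inequalities (10) and (11) prove ii), with

$$\xi_t=C\sum_{j\ge0}\lambda^j(1+|v_{t-j}|^r).$$

This sequence is tame by A4 and the ergodic theorem. □

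Next we identify the optimal cost. Let $n$ be a power of two. A *plan* is a sequence $u'_0,\dots,u'_{n-1}$ of bounded random inputs, with $u'_j$ measurable with respect to $\mathcal F_j$. Let $(x'_j,u'_j)$ be its trajectory from $x'_0=0$. Define

$$\Gamma=\sum_{j=0}^{n-1}c(z'_j)+\sqrt n\,|x'_n|^r,\qquad V_n=\inf_{\text{plans}}E\Gamma,\qquad J^*=\limsup_{n\to\infty}\frac{V_n}n,$$

where $n$ runs through the powers of two.

THEOREM 2. *Under A1–A5, the number $J^*$ is finite, and every nonanticipating trajectory satisfies*

$$\liminf_{N\to\infty}\bar c_N\ge J^*\quad\text{a.s.}$$

*Proof.* Fix $n$. For each $s\ge1$, start a second copy of the plant at time $s$ from the zero window. Drive it by the same noise, and let it track the given trajectory through $\kappa$. Denote its inputs by $u^s_0,\dots,u^s_{n-1}$ and its value of $\Gamma$ by $\Gamma_s$. By (7) and (8),

$$\Gamma_s\le(1+\eta)\sum_{j=0}^{n-1}c_{s+j}+\eta n+C'_\eta|x_s|^r+C\sqrt n\,(|x_s|^r+|x_{s+n}|^r),\tag{12}$$

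where the constants do not depend on $n$.

For $A\ge1$, modify these inputs by using zero from the first index $j$ at which $|u^s_j|>A$. This gives a plan for the shifted noise. Its value $\Gamma^A_s$ satisfies

$$\Gamma^A_s\le W_s:=C_n(A^r+\omega_s),\qquad\omega_s=1+\sum_{j=1}^n|v_{s+j}|^r.\tag{13}$$

*Step 1: bounded plans.* We claim that, for every fixed $A$,

$$\liminf_{N\to\infty}\frac1N\sum_{s\le N-n}\Gamma^A_s\ge V_n\quad\text{a.s.}\tag{14}$$

The argument follows the martingale comparison of Algoet (1994). Let $H_0$ be the essential infimum of $E[\Gamma\mid\mathcal F_0]$ over plans bounded by $A$, and let $H_s$ be its shift. Two plans can be pasted along any event in $\mathcal F_0$. Hence $H_0$ is a decreasing limit of such conditional expectations, and $EH_0\ge V_n$. For every constant $a$,

$$E[\min(\Gamma^A_s,a)\mid\mathcal F_s]\ge H_s-E[(W_s-a)_+\mid\mathcal F_s].$$

The right side is stationary, ergodic and integrable. The differences

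$$\min(\Gamma^A_s,a)-E[\min(\Gamma^A_s,a)\mid\mathcal F_s]$$

form a bounded martingale difference sequence along each residue class modulo $n$. Their averages therefore tend to zero. Applying the ergodic theorem and letting $a\to\infty$ proves (14).

*Step 2: removing the bound.* Fix a path on which (14) holds for all dyadic $n$ and $A$, and on which $\gamma:=\liminf\bar c_N$ is finite. Restrict $N$ to a subsequence along which $\bar c_N\to\gamma$. By A5, the averages of $|x_t|^r+|u_t|^r$ are bounded along it.

Put $U_s=\max_j|u^s_j|$. By (7), we have $N^{-1}\sum_{s\le N-n}U_s^r\le B_n$ for some finite $B_n$. By (13),

$$\Gamma^A_s\le\Gamma_s+C_n(A^r+\omega_s)\mathbf1_{\{U_s>A\}}.\tag{15}$$

Also $\sum_{i\ge1}2^{ir}\mathbf1_{\{U_s>2^i\}}\le2U_s^r$. Thus, given an integer $I$, for each $N$ there is an $A\in\{2^{I+1},\dots,2^{2I}\}$ such that

$$\frac1N\sum_{s\le N-n}A^r\mathbf1_{\{U_s>A\}}\le\frac{2B_n}I.$$

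For this $A$, at most $B_n2^{-Ir}N$ indices satisfy $U_s>A$. Since $\omega$ is tame, (2) shows that the last term of (15) has average at most $1$ when $I$ is large enough.

Fix such an $I$. Only finitely many values of $A$ are involved, so (12), (14) and (15) yield

$$V_n\le(1+\eta)n\gamma+\eta n+C''(1+\sqrt n).$$

Here $C''$ may depend on $\eta$ and the path, but not on $n$. Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. This gives $J^*\le\gamma$.

Finally, the feedback in Lemma 2 has finite average cost, so $J^*<\infty$. □

The next lemma supplies nearly optimal bets. It is proved in Appendix B.

LEMMA 3. *Assume A1–A5. For every $\varepsilon>0$ there are a listed controller $\pi$, a power of two $n$, and a nonnegative $n$-stationary sequence $\chi$ with $E\bar\chi\le J^*+\varepsilon$, such that condition iii) holds a.s. along any trajectory of (1).*

The complete method is as follows.

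**Adaptive control method**

1. At the start of each round, readmit the bets whose blocks begin, and select the unfalsified bet with the lowest claim.
2. Apply its controller until it fails (T1) or (T2), or until the pause begins.
3. At all other instants apply the fallback, and update its index as in Section 3.1. □

THEOREM 3. *The above deterministic law depends only on $m$, $p$ and $\Psi$. For every plant, noise and cost satisfying A1–A5, and for every initial window, it gives*

$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^Nc(y_t,u_t)\le J^*\quad\text{a.s.}$$

*In particular, the averages of $|y_t|^r+|u_t|^r$ are a.s. bounded. If $x_1$ is $\mathcal F_1$-measurable or independent of $v$, the law achieves the ideal objective:*

$$\lim_{N\to\infty}\frac1N\sum_{t=1}^Nc(y_t,u_t)=J^*\quad\text{a.s.},$$

*and no nonanticipating trajectory has a smaller lower limit with positive probability.*

*Proof.* Apply Lemma 3 with $\varepsilon=1/j$, obtaining $\pi_j$ and $\chi^{(j)}$. Enlarging $\xi$ and $K_0$ if necessary, Lemma 2 and Theorem 1 give $\limsup\bar c_N\le\bar\chi^{(j)}$ a.s. for every $j$.

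Now run $\pi_j$ alone from $x_1=0$. Its trajectory is nonanticipating, and by condition iii) its upper average cost is at most $\bar\chi^{(j)}$. Theorem 2 therefore gives $\bar\chi^{(j)}\ge J^*$ a.s. Since $E\bar\chi^{(j)}\le J^*+1/j$, we conclude that $\inf_j\bar\chi^{(j)}=J^*$ a.s.

This proves the upper bound. The bound on the signals follows from A5, and the remaining statements follow from Theorem 2. □

In Example 3, the first outputs may reveal information about the noise that is not contained in $\mathcal F_t$. The lower bound still holds for every control law if $X_1$ has a density and is independent of $(w,w')$. Indeed,

$$y_t=\mathsf C\hat X_t+v_t+\mathsf C(\mathsf A-\mathsf H\mathsf C)^{t-1}\Delta,$$

where $\Delta$ is $X_1$ minus a function of the noise. For each fixed $\Delta$, the trajectory is nonanticipating. Given the noise, $\Delta$ has a density, so Fubini's theorem transfers the conclusion of Theorem 2.

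### 4.3. Discussion of the assumptions

The moment condition is close to necessary. By (1), A1 and A5, we have $|v_t|^r\le CS_{t+1}(d+1)$ for $t>d$. If $E|v_0|^r=\infty$, every law therefore has infinite average cost. We do not know whether one law can cover all noises with $E|v_0|^r<\infty$ on this class of plants.

For deterministic laws, neither A2 nor A3 can be dropped, even when $v=0$.

*Without A2.* Take $y_1=0$ and

$$y_{t+1}=\min\{1,\max(y_t,0)+|u_t|\}.$$

Assumptions A1 and A3 hold. The costs $1+y^2+u^2$ and $(y-1)^2+u^2$ agree at the origin, and their optimal averages are $1$ and $0$. A law that never leaves the origin is suboptimal for the second cost. A law that leaves it can never return, and is suboptimal for the first. This is a trap in the sense of Ryabko and Hutter (2008).

*Without A3.* The following argument is in the spirit of Xie and Guo (2000). Take $y_{t+1}=h(y_t)+u_t$, with $y_1=1$ and $c=y^2+u^2$. Given a law, put $h(0)=0$ and define successively $h(y_t)=\pm4|y_t|$, choosing the sign of $u_t$ (either sign if $u_t=0$). Then $|y_{t+1}|\ge4|y_t|$. The values so defined have Lipschitz constant at most $20/3$, so $h$ extends to a Lipschitz function on $\mathbb R$. Assumptions A1 and A2 hold, and the optimal average cost is zero. The given law has infinite average cost.

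## Appendix A. Proof of Lemma 1

We use the pointwise ergodic theorem of Lindenstrauss (2001), in the following form. Let $\theta$ be an invertible transformation preserving a probability measure. Suppose that nonempty finite sets $\Phi_j\subset\mathbb Z$ satisfy

$$\frac{|\Phi_j\triangle(\Phi_j+1)|}{|\Phi_j|}\to0,\qquad\Big|\bigcup_{i<j}(\Phi_j-\Phi_i)\Big|\le C|\Phi_j|.\tag{16}$$

For integrable $h$, the averages of $h\circ\theta^b$ over $b\in\Phi_j$ then converge a.s. to $E[h\mid\mathcal I]$, where $\mathcal I$ is the invariant $\sigma$-field. Averaging along sparse blocks of increasing length goes back to Bellow and Losert (1984).

Let $\theta$ shift the noise by $n$ steps. For large $k$, write $T=T_{i(k)}$, so that $T/n$ is an integer at least $D$. For each integer $e\ge0$ with $2^eT\le N_{k+1}$, put

$$\Phi_{k,e}=\{aT/n-j:\ 1\le a\le2^e,\ 0\le j<D\}.$$

This set has $2^eD$ elements and is a union of intervals of length $D$.

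Treat even and odd $k$ separately, and order the sets lexicographically. The first requirement in (16) holds because $D_k\to\infty$. For the second, differences of $\Phi_{k,e}$ with earlier sets of the same stage lie in

$$\{aT/n+j:\ |a|<2^e,\ |j|<D\}.$$

Sets from stages at most $k-2$ lie in $[1,N_{k-1}]\subset[1,D]$. Differences with these lie in

$$\{aT/n-j:\ 1\le a\le2^e,\ 1\le j<2D\}.$$

Hence (16) holds with $C=6$.

On the invariant event $\{\bar\chi<J\}$, the variable $R_0$ is finite. Thus $P(R_0>a_0\mid\mathcal I)\to0$ on this event as $a_0\to\infty$.

Since $\chi\ge0$, we have $R_{s-jn}\ge R_s-Jjn$. If the block starting at $s$ is atypical and $k$ is large, then

$$R_{s-jn}>L/2-JnD\ge L/4\qquad(0\le j<D).$$

Each atypical block of stage $k$ starting by time $2^eT$ therefore contributes $D$ distinct points $b\in\Phi_{k,e}$ with $R_{bn}>L/4$.

Apply the ergodic theorem above to $\mathbf1_{\{R_0>a_0\}}$, for every integer $a_0$, and then let $a_0\to\infty$. The number of these blocks is at most $\varepsilon_k2^e$, uniformly in $e$, where $\varepsilon_k\to0$ a.s. on $\{\bar\chi<J\}$.

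For $N_k\le N\le N_{k+1}$, take the least $e$ with $2^eT\ge N$. The atypical blocks of stage $k$ begun by time $N$ have total length at most $2\varepsilon_kN$. Summing over the stages completes the proof. □

## Appendix B. Proof of Lemma 3

Let $F$ be the feedback of Lemma 2, and take $C_0$ and $\lambda$ valid in both (7) and (10). Fix $\eta>0$, and put

$$\vartheta=\frac{2^{r+1}C_\eta C_0^r}{1-\lambda}.$$

Take a power of two $n$ so large that

$$3^rC_0^{2r}\lambda^{nr}\le\tfrac14,\qquad\sqrt n\ge3^r\vartheta.\tag{17}$$

*Step 1: an ideal controller.* Choose a plan with $E\Gamma\le V_n+1$ in which each input is a bounded continuous function of finitely many present and past noise values. Such a plan exists. These functions approximate bounded measurable ones in probability, with the same bound. Moreover, $\Gamma$ is continuous in the inputs and is dominated as in (13).

Call $[bn,(b+1)n)$ *cycle $b$*, and put $s=bn$. Let $(x'_j,u'_j)$ be the trajectory of the plan for the noise shifted by $s$, and let $\Gamma_b$ be its value. The ideal controller applies

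$$u_{s+j}=\kappa(x_{s+j},x'_j,u'_j).$$

The noise can be recovered from $v_t=y_t-f(x_{t-1},u_{t-1})$. Hence, for a sufficiently large depth $l=\nu n$, this input is a continuous function $\varphi^\circ_j$ of the record.

*Step 2: a listed approximation.* For a threshold $B$ to be chosen below, let $\pi$ use $F$ and rational polynomials $\varphi_j$ approximating $\varphi^\circ_j$ on $\{|o|\le B\}$. Within a cycle the record only grows. Thus $\pi$ uses the polynomials for some number $\tau\le n$ of steps, and uses $F$ afterwards.

Compare this with the ideal controller, started from the same history and driven by the same noise. The maps $\varphi^\circ_j$ are uniformly continuous on $\{|o|\le B+1\}$, the function $f$ is Lipschitz, and the noise is additive. By induction over at most $n$ steps, a sufficiently close approximation makes the two windows differ by at most $1/n$ for $j\le\tau$. The same holds for the two inputs for $j<\tau$. The required accuracy depends on $B$, but not on the history or the noise. We always choose the polynomials this accurately.

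Put

$$X_b=|x_{bn}|^r,\qquad\omega_b=1+\sum_{j=0}^n|v_{bn+j}|^r.$$

Until further notice, $C$ may depend on $\eta$, $n$, the plan and $l$, but not on $B$. The planned signals are bounded by $C\omega_b^{1/r}$. Using (7) up to step $\tau$ and (10) afterwards gives

$$|x_{s+j}|\le C_0^2\lambda^j|x_s|+C\omega_b^{1/r}\qquad(0\le j\le n),$$

with the same bound for $|u_{s+j}|$ when $j<n$. By (17),

$$X_{b+1}\le\tfrac14X_b+C\omega_b.$$

Suppose that $\pi$ is applied from the start of cycle $b_0$, late enough that its record contains only observed signals satisfying (1). Put

$$Y_b=\sum_{i\ge0}4^{-i}\omega_{b-i},\qquad Z_b=4^{b_0-b}X_{b_0},$$

and let $\mathcal C_b$ be the total cost of cycle $b$. Iterating the preceding bounds gives

$$\mathcal C_b+\vartheta X_{b+1}\le C(Y_b+Z_b)\qquad(b\ge b_0).\tag{18}$$

We have $Y_{b-i}\le4^iY_b$ and $Z_{b-i}=4^iZ_b$. Hence, for $b\ge b_0+\nu$, every record of cycle $b$ also satisfies

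$$|o|^r\le C(Y_b+Z_b).\tag{19}$$

Fix a constant $C$ valid in (18) and (19). Choose $a$ with $C\,E[Y_0\mathbf1_{\{Y_0>a\}}]\le1$, and then choose $B$ with $B^r\ge C(a+1)$. This determines $\pi$.

*Step 3: the cost of a cycle.* Call cycle $b$ *regular* if $b\ge b_0+\nu$, $Y_b\le a$ and $Z_b\le1$. By (19), the polynomials are used throughout a regular cycle. The actual and planned signals then differ by at most $C_0\lambda^j|x_s|+1/n$. From (8) and (17),

$$\mathcal C_b\le(1+\eta)\sum_{j=0}^{n-1}c(z'_j)+\eta n+\tfrac\vartheta2(X_b+1),\qquad X_{b+1}\le3^r(|x'_n|^r+1)+\tfrac14X_b.$$

Since $\sqrt n\ge3^r\vartheta$, the terminal term in $\Gamma_b$ absorbs the contribution of $|x'_n|^r$. We obtain

$$\mathcal C_b+\vartheta(X_{b+1}-X_b)\le(1+\eta)\Gamma_b+\eta n+2\cdot3^r\vartheta.\tag{20}$$

For any other cycle, (18) bounds the left side of (20) by

$$CY_b\mathbf1_{\{Y_b>a\}}+Ca\mathbf1_{\{b<b_0+\nu\}}+C(a+1)Z_b.\tag{21}$$

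The last two terms have sum at most a constant times $1+X_{b_0}$.

Define $\chi_t=0$ unless $n$ divides $t$, and put

$$\chi_{bn}=(1+\eta)\Gamma_b+\eta n+2\cdot3^r\vartheta+CY_b\mathbf1_{\{Y_b>a\}}.$$

Sum (20) and (21) over the cycles. If $\pi$ is stopped inside a cycle, bound the cost of that part by the cost of its continuation under $\pi$. For $s=b_0n$, this gives

$$\sum_{j=s}^tc_j\le\sum_{j=s}^t\chi_j+C'(1+|x_s|^r).$$

Inequality (18) also gives $c_t\le CY_{\lfloor t/n\rfloor}+C|x_s|^r$. Together with (11), these are the two bounds of condition iii), with

$$\xi_t=CY_{\lfloor t/n\rfloor}+|v_t|^r.$$

This sequence is a.s. tame by A4.

Finally,

$$E\bar\chi\le\frac{(1+\eta)(V_n+1)+\eta n+2\cdot3^r\vartheta+1}{n}.$$

Choosing first $\eta$ small and then $n$ large makes this at most $J^*+\varepsilon$. □
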